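# Separating Weak Factors from Sparse Correlation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large covariance matrices are often modeled as a low-rank signal plus a sparse error component. When the signal eigenvalues stay bounded, principal components do not separate the two. We ask how accurately they can be separated by any method. Suppose that a fixed number of factors are spread over $s$ of the $p$ variables, and that the error covariance has at most $m$ nonzero entries per row, of unknown location and size. With $n$ observations and $d=s\log(ep/s)$, we estimate the signal component at the rate

$$\sqrt{\frac dn}+\frac{m}{\sqrt{n\log(e+m^2/d)}}.$$

Neither an eigengap nor Gaussianity is needed. The logarithm appears in the denominator, so the second term is smaller than both the thresholding rate and the rate suggested by robust PCA. We prove that the rate is minimax optimal, and that it is also the threshold for detecting a factor, outside a narrow transition range of $m$ near $\sqrt d$. For dense loadings the estimation rate is sharp for every admissible $m$. If also $p\ge n^{3/5}$, it is attained by an explicit entrywise transformation of the sample covariance.

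**JEL Classification:** C13, C38, C55

**Keywords:** Weak factors, Low-rank plus sparse, Minimax rates, Deconvolution, Principal components

## 1 Introduction

Many uses of a covariance matrix depend on its split into a common and an idiosyncratic part. Hedging requires factor exposures, and model selection requires the number of factors. An accurate estimate of the sum does not settle either question.

Kutateladze and Seregina [2021] study the doubly sparse model $\Sigma=\Sigma_s+\Sigma_e$. The signal $\Sigma_s$ has low rank, $s$-sparse eigenvectors and bounded eigenvalues, while $\Sigma_e$ has at most $m$ nonzero entries per row. Their rate for the signal eigenvectors, $\sqrt{s\log p/n}$, does not involve $m$. They go on to read the model as a weak factor model, and remark that a factor weaker than $\|\Sigma_e\|$ cannot be told from noise. This suggests a question. *How much does ignorance of a sparse $\Sigma_e$ cost in estimating $\Sigma_s$, and how weak can a detectable factor be?*

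To state the answer, put

$$d=s\log\frac{ep}{s},\qquad \rho_h=\sqrt{\frac dn}+\frac{m}{\sqrt{n\log(e+m^2/h)}},\qquad h\in\{1,s,d\}. \tag{1}$$

We estimate $\Sigma_s$ with error $O(\rho_d)$, and so detect every factor stronger than a multiple of $\rho_d$. This level can lie far below $\|\Sigma_e\|$. Conversely, when these quantities are small, no estimator improves on $\rho_s$ and no test detects factors below a multiple of $\rho_1$. The bounds compare as follows, for any fixed $\delta>0$.

- **Estimation.** We have $\rho_s\asymp\rho_d$ if $s\asymp p$, or $m^2=O(d)$, or $m^2\ge d\log^\delta(ep/s)$. In every case $\rho_d/\rho_s\le\sqrt{1+\log\log(ep/s)}$.
- **Detection.** We have $\rho_1\asymp\rho_d$ if $m^2=O(d)$ or $m^2\ge d^{1+\delta}$.

Unknown sparse correlation therefore costs nothing, in rate, until $m$ reaches $\sqrt d$.

Section 2 reviews related work. Section 3 gives the model, the estimators, the lower bounds and their meaning for factor models. Section 4 concludes. Proofs are in the Appendix.

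**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A_{i\cdot}$, $A_{\cdot j}$ for rows and columns. Positive constants $c,C$ may change between lines and depend only on the fixed numbers $r,\mu,\kappa$ of Section 3. The sine integral is $\mathrm{Si}(y)=\int_0^y\eta^{-1}\sin\eta\,d\eta$. It satisfies $|\mathrm{Si}(y)|\le1.86$ and $|\mathrm{Si}(y)-y|\le|y|^3/18$.

## 2 Background & Related Literature

### 2.1 Weak Factors

Principal components recover the loadings when the factors dominate the noise (Fan et al. [2013], Bai and Ng [2023], Fan et al. [2024]). They are generally inconsistent for bounded eigenvalues (Onatski [2012]). For white noise and fixed rank, the scale $\sqrt{d/n}$ governs both estimation and detection (Vu and Lei [2012], Berthet and Rigollet [2013], Cai et al. [2015]). Zhang et al. [2022] allow an error component whose support is known.

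With unknown support, the two components are identified under incoherence (Chandrasekaran et al. [2011]). For a single factor with loadings of equal size, Luo [2011, Corollary 4] estimates $\Sigma_s$ at the rate $(s+m)\sqrt{\log p/n}$. That result needs $m^2\lesssim s$ and a lower bound on the nonzero entries of $\Sigma_e$. Agarwal et al. [2012] and Chai and Fan [2024] bound the joint Frobenius error of the two components, which pays for every nonzero entry of $\Sigma_e$.

Most recently, Farnè [2026] measures the distance from a covariance matrix to its explanations with fewer factors and sparse links. He obtains a detection floor, attained when the loadings are known and the links are separated from the factor. Here both loadings and links are unknown. We know of no earlier sharp dependence on $m$ for the signal component alone.

### 2.2 Contaminated Entries

From the viewpoint of $\Sigma_s$, the error component contaminates up to a fraction $m/s$ of the relevant sample covariances. For low-rank denoising with independent noise, Shen and Xia [2023] obtain an error linear in the contaminated fraction, which is optimal in Huber's model. On our scale that error is $m/\sqrt n$.

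Our contamination is milder than Huber's, because a contaminated entry still carries its own sampling noise. The scalar version of this problem is estimation of an empirical null (Cai and Jin [2010]). Kotekal and Gao [2024] show that the common mean of $N$ unit-variance normal variables, $k\le N/4$ of which are shifted, has minimax error of order $N^{-1/2}+(k/N)/\sqrt{\log(e+k^2/N)}$. They credit an independent derivation in this range to Carpentier and Verzelen. The idea of gaining a logarithm by Fourier methods comes from this literature.

Three difficulties are specific to covariances. The null value is an unknown low-rank matrix. The entries are dependent and not Gaussian. Finally, the lower bounds must hold for Wishart data, without an approximation by a matrix of independent Gaussians.

## 3 Model

We observe $2n$ i.i.d. copies of a mean-zero vector $x\in\mathbb R^p$ with covariance

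$$\Sigma=\Sigma_s+\Sigma_e .$$

The first $n$ copies form the rows of $X$, and $S=X'X/n$. Fix an integer $r\ge1$ and constants $\mu\ge2$, $\kappa\ge4$.

**Assumption 1** (Spread sparse signal). *$\Sigma_s$ belongs to the set $\mathcal L$ of matrices $UQU'$ with $0\preceq Q\preceq\kappa I$. Here $U$ has orthonormal columns, at most $r$ in number, at most $s\le p$ nonzero rows, and $\max_i\|U_{i\cdot}\|^2\le\mu/s$.*

**Assumption 2** (Sparse error). *$\Sigma_e\succeq0$ has at most $m$ nonzero entries in each row, where $1\le m\le s/(100\mu)$.*

*Remark.* Conditions of this kind are needed for identification, since a factor supported on $m$ variables can be absorbed into $\Sigma_e$. We impose no lower bound on the eigenvalues of $\Sigma_s$ or on the nonzero entries of $\Sigma_e$.

**Assumption 3** (Concentration). *The law of $x$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2\kappa\,\mathbb E\|\nabla f\|^2$.*

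*Remark.* For Gaussian data this says exactly that $\|\Sigma\|\le\kappa$. It also covers strongly log-concave laws and their Lipschitz images. By Herbst's argument $\mathbb Ee^{w'x}\le e^{\kappa\|w\|^2/2}$, and hence $v_{ij}:=\mathrm{Var}(x_ix_j)\le V:=16\kappa^2$.

### 3.1 Estimator

Let $c_0>0$ be a small constant, fixed in Lemma 1. If $\rho_d>c_0$ we set $\widehat\Sigma_s=0$. Suppose now that $\rho_d\le c_0$.

The second half of the sample is used only to estimate $v_{ij}$. Group it into pairs $(x,\tilde x)$ and divide the values $(x_ix_j-\tilde x_i\tilde x_j)^2/2$ into $\lceil24d\rceil$ blocks of equal size, discarding any remainder. Let $\hat v_{ij}$ be the median of the block means, clipped to $[0,V]$. Define

$$t^2=\frac{\log(e+m^2/d)}{2V},\qquad \psi_{\omega,v}(y)=\frac1\omega\int_0^\omega e^{v\eta^2/2}\,\frac{\sin(\eta y)}{\eta}\,d\eta,\quad 0<\omega\le t. \tag{2}$$

If $Y\sim\mathcal N(\theta,v)$, then $\mathbb E\psi_{\omega,v}(Y)=\mathrm{Si}(\omega\theta)/\omega$. This is close to $\theta$ for small $\theta$ and never exceeds $2/\omega$ in size. On average, therefore, $\psi$ clips the unobserved mean at a level that can be below the noise level.

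We compare candidates in pairs, in the manner of Birgé [2006], but choose a separate frequency for every entry. For $L_1,L_2\in\mathcal L$ let

$$D=\sqrt n(L_1-L_2),\qquad \omega_{ij}=\min\{t,1/|D_{ij}|\},$$

$$T(L_1,L_2)=\sum_{i,j}D_{ij}\,\psi_{\omega_{ij},\hat v_{ij}}\Big(\sqrt n\,\big\{S-\tfrac12(L_1+L_2)\big\}_{ij}\Big). \tag{3}$$

The statistic is antisymmetric, and positive values favor $L_1$. Put

$$\mathrm{rad}(L)=\sup\{\|L-\tilde L\|_F:\tilde L\in\mathcal L,\ T(L,\tilde L)\le0\}.$$

Let $\widehat\Sigma_s$ be the first element of a fixed dense sequence in $\mathcal L$ whose radius is below $\inf_{\mathcal L}\mathrm{rad}+n^{-1/2}$. Since $T$ is continuous and $\mathcal L$ is compact, the radius is upper semicontinuous, so this choice exists and is measurable.

**Theorem 1** (Signal component). *Under Assumptions 1–3 there is a constant $C_1$ such that, with probability at least $1-5e^{-d}$,*

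$$\|\widehat\Sigma_s-\Sigma_s\|\le\|\widehat\Sigma_s-\Sigma_s\|_F\le C_1\min\{1,\rho_d\}.$$

*Proof.* See Appendix A.2. □

**Corollary 1.1.** *Let $\mathrm u_j$ and $\hat{\mathrm v}_j$ be the $j$-th unit eigenvectors of $\Sigma_s$ and $\widehat\Sigma_s$. Let $\Delta_j>0$ be the distance from the $j$-th eigenvalue of $\Sigma_s$ to its other eigenvalues. On the event of Theorem 1,*

$$\min_\pm\|\hat{\mathrm v}_j\pm\mathrm u_j\|\le2^{3/2}C_1\rho_d/\Delta_j.$$

This is the Davis–Kahan theorem in the form of Yu et al. [2015, Corollary 1]. The gap $\Delta_j$ does not involve $\Sigma_e$.

The estimator $\widehat\Sigma_s$ requires a search over $\mathcal L$. For dense loadings in high dimensions, no search is needed.

**Theorem 2** (Closed form). *Suppose Assumptions 1–3 hold with $s=p\ge n^{3/5}$ and $\rho_d\le c_0$. Let $\Psi_{ij}=n^{-1/2}\psi_{t,\hat v_{ij}}(\sqrt n\,S_{ij})$. Then $\|\Psi-\Sigma_s\|\le C\rho_d$ with probability at least $1-2e^{-p}$.*

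*Proof.* See Appendix A.3. □

The loadings can then be estimated by ordinary principal components of $\Psi$.

**Example.** Take $s=p\asymp n^{3/4}$ and $m\asymp\sqrt n$. The thresholding rate $m\sqrt{\log p/n}$ diverges, and the Huber rate $m/\sqrt n$ does not vanish. Yet $\|\Psi-\Sigma_s\|=O_{\mathbb P}(1/\sqrt{\log n})$, and the next theorem shows that this is optimal.

### 3.2 Optimality

Let $\mathcal P(\ell)$ be the set of Gaussian models satisfying Assumptions 1–3 in which $\Sigma_s=\ell\,\mathrm u\mathrm u'$ for a unit vector $\mathrm u$, and the eigenvalues of $\Sigma_e$ lie in $[1/2,5/2]$.

**Theorem 3** (Lower bound). *For every $0<\ell\le\kappa-3$ and every estimator $\widehat L$,*

$$\sup_{\mathcal P(\ell)}\mathbb P\big(\|\widehat L-\Sigma_s\|\ge c\min\{\ell,\rho_s\}\big)\ge\tfrac14 .$$

*Proof.* See Appendix A.5. □

Taking $\widehat L=\ell\hat{\mathrm v}\hat{\mathrm v}'$ gives the lower bound $c\min\{1,\rho_s/\ell\}$ for the eigenvector, to be compared with Corollary 1.1.

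*Remark.* When $p\ge n^\beta$ for some $\beta>1$ and $m\lesssim\sqrt n/\log^{3/2}p$, the minimax spectral error for $\Sigma_e$ is $m\sqrt{\log p/n}$, even if $\Sigma_s=0$ is known (Cai and Zhou [2012]). If also $m^2\ge d^{1+\delta}$, then $\rho_d$ is smaller by a factor of order $\sqrt{\log m\log p}$. The signal can thus be estimated more accurately than the covariance matrix that contains it.

### 3.3 Factor Model framework

In the model $x=\Lambda F+e$, with standardized factors uncorrelated with $e$, we have $\Sigma_s=\Lambda\Lambda'$ and $\Sigma_e=\mathrm{Cov}(e)$. Weyl's inequality turns Theorem 1 into a rule for counting factors.

**Corollary 1.2.** *Suppose every nonzero eigenvalue of $\Sigma_s$ exceeds $2C_1\rho_d$. On the event of Theorem 1, exactly $\mathrm{rank}(\Sigma_s)$ eigenvalues of $\widehat\Sigma_s$ exceed $C_1\rho_d$.*

In the other direction, sparse correlation can imitate a sufficiently weak factor.

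**Theorem 4** (Detection). *If $0<\ell\le c\min\{1,\rho_1\}$, then every test $\phi$ satisfies*

$$\sup_{\mathcal P(0)}\mathbb E\phi+\sup_{\mathcal P(\ell)}\mathbb E(1-\phi)\ge\tfrac12 .$$

*Proof.* See Appendix A.6. □

*Remark.* Kutateladze and Seregina [2021] first obtain the two components from the eigendecomposition of $\Sigma$, so that $\Sigma_e\mathrm u=0$. Then $\mathrm u$ is a sparse eigenvector of $\Sigma$, and our lower bounds do not apply. Their factor model and their simulation design do not impose this orthogonality. Without it, Theorem 3 shows that the eigenvector rate $\sqrt{s\log p/n}=o(1)$ is unattainable once $m^2/\log(e+m^2/s)\gg s\log p$. This holds for any fixed factor strength, however large.

## 4 Concluding Remarks

The limit on recovering a weak factor is set by the sparsity of the error covariance and the sample size, and it can be far below $\|\Sigma_e\|$. The logarithmic gain over robust PCA does not require Gaussian data, because the central limit theorem supplies the noise distribution that is deconvolved.

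Some questions remain open. The bounds do not match in the transition ranges described after (1), both of which have $m=d^{1/2+o(1)}$. The estimators use the parameters of the class. We give an efficient procedure only in the setting of Theorem 2.

## Appendix

### A.1 Useful Lemmas

In A.1–A.3 we assume $\rho_d\le c_0$, so that $\max\{s,\log p\}\le d\le n$. Put $Z=\sqrt n(S-\Sigma)$ and $B=e^{Vt^2/2}=(e+m^2/d)^{1/4}$. Since $(e+y)^{1/4}\log(e+y)\le C\big(1+\sqrt{y/\log(e+y)}\big)$ for $y\ge0$,

$$(1+t^2)B\sqrt d+m/t\le C\sqrt n\,\rho_d. \tag{4}$$

**Lemma 1.** *If $c_0$ is small enough, then with probability at least $1-e^{-d}$,*

$$\zeta:=t^2\max_{i,j}|\hat v_{ij}-v_{ij}|\le Ct^2\sqrt{d/n}\le\tfrac1{10}.$$

*Proof.* Each block mean is unbiased and has variance at most $Cd/n$. By Chebyshev's inequality it lies within $C\sqrt{d/n}$ of $v_{ij}$ with probability at least $3/4$. By Hoeffding's inequality the median fails to do so with probability at most $e^{-3d}$. There are at most $p^2\le e^{2d}$ entries. The last inequality follows from (4). □

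For the rest of A.1–A.3 we condition on the second half of the sample and assume that this event holds.

**Lemma 2.** *For $\theta\in\mathbb R$ and $0<\omega\le t$,*

$$\Big|\mathbb E\psi_{\omega,\hat v_{ij}}(Z_{ij}+\theta)-\frac{\mathrm{Si}(\omega\theta)}\omega\Big|\le\zeta\min\Big\{|\theta|,\frac1\omega\Big\}+\frac{CBt^2}{\sqrt n}.$$

*Proof.* The variable $x_ix_j-\Sigma_{ij}$ has a bounded third absolute moment. Its characteristic function at $\eta/\sqrt n$ is therefore within $C\eta^3n^{-3/2}$ of $e^{-v_{ij}\eta^2/(2n)}$. Taking $n$-th powers gives $|\mathbb Ee^{\mathrm i\eta Z_{ij}}-e^{-v_{ij}\eta^2/2}|\le C\eta^3/\sqrt n$. Up to an error $CBt^2/\sqrt n$, the expectation thus equals

$$\frac1\omega\int_0^\omega e^{(\hat v_{ij}-v_{ij})\eta^2/2}\,\frac{\sin(\eta\theta)}\eta\,d\eta .$$

The exponential differs from $1$ by at most $\zeta\eta/\omega$, and $|\sin(\eta\theta)|\le\min\{\omega|\theta|,1\}$. □

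The next lemma is a row-wise counterpart of the separation lemma of Chai and Fan [2024].

**Lemma 3.** *Let $E$ be the support of $\Sigma_e$, and let $D$ be a multiple of $L_1-L_2$ with $L_1,L_2\in\mathcal L$. Then*

$$\sum_ED_{ij}^2\le\frac{2\mu m}s\|D\|_F^2,\qquad\sum_E|D_{ij}|\le2\sqrt\mu\,m\|D\|_F .$$

*Proof.* Let $U,\tilde U$ be the matrices of Assumption 1 for $L_1,L_2$. Put $A=DU$ and $G=(I-UU')D\tilde U$. Since $(I-UU')L_1=0$ and $L_2\tilde U\tilde U'=L_2$,

$$D=UA'+G\tilde U',\qquad\|A\|_F^2+\|G\|_F^2=\|D\|_F^2 .$$

Hence $D_{ij}^2\le(2\mu/s)(\|A_{j\cdot}\|^2+\|G_{i\cdot}\|^2)$. Each row and column contains at most $m$ points of $E$, which gives the first bound. At most $2sm$ points of $E$ have $D_{ij}\ne0$, so the second follows by Cauchy–Schwarz. □

**Lemma 4.** *Let $J$ be a fixed set of at most $3s$ indices. Let $F$ be a smooth function of the block $Z_{JJ}$ with $\|\nabla F\|_F\le1$. For $q\ge2$,*

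$$\mathbb P\big(|F-\mathbb EF|>C(\sqrt q+q/\sqrt n)\big)\le e^{-q}.$$

*Proof.* The logarithmic Sobolev inequality tensorizes, so it holds for $X$. It implies

$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f\|_F\big\|_{L^q}$$

for smooth $f$ and $q\ge2$ (Aida and Stroock [1994]). As a function of $X$, $F$ has gradient norm at most $2\|X_{\cdot J}\|/\sqrt n$. Independent sub-Gaussian rows satisfy $\mathbb P\big(\|X_{\cdot J}\|>C(\sqrt n+\sqrt{|J|}+y)\big)\le2e^{-y^2}$ (Vershynin [2012, Theorem 5.39 and Remark 5.40]). Thus $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,(1+\sqrt{q/n})$. Apply Markov's inequality. □

### A.2 Proof of Theorem 1

*Proof.* If $\rho_d>c_0$, the claim follows from $\|\Sigma_s\|_F\le\kappa\sqrt r$. Otherwise let $R_0=C_2\sqrt n\rho_d$, with $C_2$ large. For $L\in\mathcal L$ write $D=\sqrt n(\Sigma_s-L)$ and $T_D=T(\Sigma_s,L)$. It suffices to show that, with probability at least $1-4e^{-d}$,

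$$T_D>0\quad\text{whenever }\|D\|_F>R_0. \tag{5}$$

Indeed, (5) gives $\mathrm{rad}(\Sigma_s)\le R_0/\sqrt n$. By antisymmetry, the distance between two candidates is at most the larger of their radii. Hence $\|\widehat\Sigma_s-\Sigma_s\|_F\le(R_0+1)/\sqrt n$.

*The mean.* The argument of $\psi$ in (3) is $Z_{ij}+\sqrt n\{\Sigma_e\}_{ij}+D_{ij}/2$. Apply Lemma 2, leaving aside its last term for the moment. Off $E$, since $\omega_{ij}|D_{ij}|\le1$, the summand has mean at least

$$\Big(\frac12-\frac1{144}-\frac1{20}\Big)D_{ij}^2\ge0.4D_{ij}^2 .$$

On $E$ its mean is at least $-2|D_{ij}|/\omega_{ij}\ge-2|D_{ij}|/t-2D_{ij}^2$. The terms left aside total at most $CBt^2\sqrt s\,\|D\|_F$, because $\sum|D_{ij}|\le2s\|D\|_F$ and $s\le n$. By Lemma 3, Assumption 2 and (4),

$$\mathbb ET_D\ge(0.4-2.4\cdot0.02)\|D\|_F^2-C\sqrt n\rho_d\|D\|_F\ge0.3\|D\|_F^2\quad\text{for }\|D\|_F>R_0. \tag{6}$$

*Increments.* Each summand has the form $f(z,\delta)=\delta\,\psi_{\omega(\delta),v}(z+\delta/2)$, with $\omega(\delta)=\min\{t,1/|\delta|\}$ and $v\le V$. We have

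$$\partial_zf=\delta\,k(\omega(\delta),z+\delta/2),\qquad k(\omega,y)=\frac1\omega\int_0^\omega e^{v\eta^2/2}\cos(\eta y)\,d\eta .$$

Here $|k|\le B$, $|\partial_\omega k|\le2B/\omega$ and $|\partial_yk|\le B\omega$. Also $|\delta|\omega(\delta)\le1$, and $|\delta\,\omega'(\delta)|\le\omega(\delta)$ almost everywhere. So $\partial_zf$ is $4B$-Lipschitz in $\delta$, uniformly in $z$.

Consequently $T_D-T_{\tilde D}$ has gradient norm at most $4B\|D-\tilde D\|_F$ as a function of $Z$. It involves at most $3s$ variables. Writing $\bar T_D=T_D-\mathbb ET_D$, Lemma 4 gives

$$\mathbb P\big(|\bar T_D-\bar T_{\tilde D}|>CB\|D-\tilde D\|_F(\sqrt q+q/\sqrt n)\big)\le e^{-q}. \tag{7}$$

*Chaining.* There are at most $e^d$ choices for a set of $s$ rows supporting $L$. The $2s\times2s$ matrices of rank at most $2r$ and unit Frobenius norm have an $\epsilon$-net of size $(9/\epsilon)^{2r(4s+1)}$ (Candès and Plan [2011, Lemma 3.1]). Hence, for $l\ge1$, the admissible $D$ with $\|D\|_F\le R$ contain a $2^{-l}R$-net of size at most $e^{Cdl}$. At level $l=0$ take $\{0\}$, where $\bar T_0=0$.

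Let $y\ge d$. Apply (7), with $q$ a large multiple of $ly$, to all pairs at levels $l$ and $l-1$ within distance $3\cdot2^{-l}R$. Summing over $l$ and using continuity in $D$, we obtain, with probability at least $1-2e^{-y}$,

$$\sup_{\|D\|_F\le R}|\bar T_D|\le CBR(\sqrt y+y/\sqrt n).$$

Use this with $R=2^{j+1}R_0$ and $y=2^jd$ for every $j\ge0$. Since $d\le n$, we have $\sqrt y+y/\sqrt n\le2^{j+1}\sqrt d$. So, with probability at least $1-4e^{-d}$,

$$|\bar T_D|\le\frac{CB\sqrt d}{R_0}\|D\|_F^2\le0.1\|D\|_F^2\quad\text{whenever }\|D\|_F>R_0,$$

by (4) and the choice of $C_2$. With (6), this proves (5). □

### A.3 Proof of Theorem 2

*Proof.* Here $d=p$, and the entries of $A=\sqrt n\,\Sigma_s$ are at most $\kappa\mu\sqrt n/p$ in size. Apply Lemma 2 with $\theta=\sqrt n\,\Sigma_{ij}$. Apart from the term $CBt^2/\sqrt n$, an entry of $\sqrt n\,\mathbb E\Psi-A$ is bounded by $t^2|A_{ij}|^3+\zeta|A_{ij}|$ off $E$, and by $2/t+|A_{ij}|$ on $E$. Bounding the spectral norm by the largest absolute row sum,

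$$\|\sqrt n\,\mathbb E\Psi-A\|\le C\Big(\frac{t^2n^{3/2}}{p^2}+\zeta\sqrt n+\frac{Bt^2p}{\sqrt n}+\frac mt+\frac{m\sqrt n}p\Big).$$

Since $n^{3/5}\le p\le n$, the first three terms are at most $CBt^2\sqrt p$. Moreover $\sqrt n/p\le p^{-1/6}\le C/t$. By (4), $\|\mathbb E\Psi-\Sigma_s\|\le C\rho_d$.

For a unit vector $w$, the function $\sqrt n\,w'\Psi w$ of $Z$ has gradient norm at most $B$. Apply Lemma 4 with $q=4p$ on a $1/4$-net of the sphere of size $9^p$. This gives $\|\Psi-\mathbb E\Psi\|\le CB\sqrt{p/n}\le C\rho_d$ with probability at least $1-e^{-p}$. □

### A.4 Priors for the Lower Bounds

From now on $n$ denotes the full sample size, which affects only constants. It suffices to prove Theorems 3 and 4 for each of the two terms of (1) separately. This subsection prepares the second term.

Let $\sigma(m)=m/\sqrt{\log(e+m^2/h)}$, with $h=s$ for Theorem 3 and $h=1$ for Theorem 4. This function increases, $\sigma(1)\le1$, and $\sigma(m+1)\le2\sigma(m)$. The classes $\mathcal P(\ell)$ grow with $m$. If $\sigma(m)>\sqrt n$, we may therefore lower $m$ until $\sqrt n/2<\sigma(m)\le\sqrt n$, losing only a constant factor in either claim. If then $m^2\le C_0s$, for a large absolute constant $C_0$, the first term of (1) already gives the claim. So we may assume

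$$\sigma(m)\le\sqrt n,\qquad C_0s\le m^2\le3n\log m. \tag{8}$$

In particular, $m$ is as large as we wish. When $h=s$ we also have $s\le\sigma(m)^2\le n$.

Take $K=\lceil\log(m^2/s)\rceil$ for Theorem 3 and $K=\lceil3\log s\rceil$ for Theorem 4. In both cases $2\le K\le7\log m$. Set

$$\varepsilon=\frac m{8s},\qquad M=\frac{\sqrt K}{14},\qquad a_0=\frac{\varepsilon M}{16K}\ge\frac{c\,\sigma(m)}s .$$

We use the duality between moment matching and polynomial approximation, as in Cai and Low [2011].

**Lemma 5.** *Let $\mathcal A\subset[-a_0,a_0]$ consist of $0$ and at most four other points. There are probability measures $\pi_a$, $a\in\mathcal A$, on $[-M,M]$ such that:*

1. *$\pi_a(\{a\})\ge1-\varepsilon$;*
2. *they share their first $K$ moments, with mean zero and variance at most $\varepsilon M^2$;*
3. *$|\int y^j\,d(\pi_a-\pi_0)|\le\varepsilon M^j$ for all $j\ge1$.*

*Proof.* For a polynomial $P$ of degree at most $K$, Bernstein's inequality gives $|P'(y)|\le2KM^{-1}\sup_{[-M,M]}|P|$ for $|y|\le M/2$. The functional $P\mapsto P(0)-P(a)$ therefore has norm at most $\varepsilon/8$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu_a$ on $[-M,M]$ with $|\nu_a|([-M,M])\le\varepsilon/8$. This measure has total mass zero. Take $\nu_0=0$.

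Add up the measures $|\nu_a|$, their reflections about zero, and a multiple of $\delta_0$, to obtain a symmetric measure $\gamma$ of mass $\varepsilon$. Put

$$\pi_a=(1-\varepsilon)(\delta_a+\nu_a)+\gamma .$$

Since $\gamma\ge|\nu_a|$, this is a probability measure satisfying 1. Its first $K$ moments are those of $\pi_0=(1-\varepsilon)\delta_0+\gamma$, which gives 2. The difference in 3 is at most $(a_0/M+\varepsilon/8)M^j\le\varepsilon M^j$. □

**Lemma 6.** *Let $\Theta$ be a symmetric $s\times s$ matrix with zero diagonal and independent entries above it. Suppose each entry is zero or has a law $\pi_a$. Then $\mathbb P(\|\Theta\|>\sqrt n/4)\le m^{-10}$. If $\Theta_{ij}\sim\pi_{a_{ij}}$ for all $i<j$, then, except with probability $m^{-10}$, every row has fewer than $m$ off-diagonal entries with $\Theta_{ij}\ne a_{ij}$.*

*Proof.* The matrix Bernstein inequality (Tropp [2012, Theorem 1.4]) and (8) bound the first probability by

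$$2s\exp\Big(-\frac{n/32}{s\varepsilon M^2+M\sqrt n/12}\Big)\le2m^2\exp\Big(-\frac{cm}{\log^2m}\Big).$$

The second is at most $s\binom sm\varepsilon^m\le m^2(e/8)^m$. □

The priors built from these lemmas act on the first $s$ variables. The remaining variables are independent standard normal and can be ignored. If a prior draws a matrix that is not positive definite, the data are set to zero.

### A.5 Proof of Theorem 3

*Proof.* Let $k=\lfloor s/2\rfloor$, $0<\tau\le\ell$ and $\beta=\tau/(\ell\sqrt s)$. For $\xi\in\{0,\pm1\}^{p-s+k}$ with exactly $k$ nonzero entries, put

$$\mathrm u(\xi)=(\alpha\mathbf 1_{s-k},\ \beta\xi),\qquad L(\xi)=\ell\,\mathrm u(\xi)\mathrm u(\xi)',$$

where $\alpha>0$ makes $\mathrm u(\xi)$ a unit vector. Then $\beta^2\le1/s\le\alpha^2\le2/s$, so $L(\xi)\in\mathcal L$. Two such vectors have inner product $1-\beta^2\|\xi-\tilde\xi\|^2/2\ge0$. Since $\|\mathrm u\mathrm u'-\tilde{\mathrm u}\tilde{\mathrm u}'\|^2=1-(\mathrm u'\tilde{\mathrm u})^2$,

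$$\frac{\tau^2}{2s}\|\xi-\tilde\xi\|^2\le\|L(\xi)-L(\tilde\xi)\|^2\le2\tau^2. \tag{9}$$

*First term.* This is the usual Fano argument (Vu and Lei [2012]), carried out inside $\mathcal L$. Take $\Sigma_e=I$ and $\tau=c\min\{\ell,\sqrt{d/n}\}$, and write $\bar p=p-s+k$. There are at least $(2\bar p/k)^k$ vectors $\xi$, and a Hamming ball of radius $k/20$ holds at most $(40e\bar p/k)^{k/20}$ of them. A maximal $k/20$-separated family thus has log-cardinality at least $(k/2)\log(2\bar p/k)\ge d/7$.

Within this family, the Kullback–Leibler divergences equal $n\|L(\xi)-L(\tilde\xi)\|^2/(2+2\ell)\le n\tau^2$. Since $d\ge s\ge200$, Fano's inequality and (9) give an error of at least $c\tau$ with probability at least $1/2$.

*Second term.* Assume (8), and let $\tau=c\min\{\ell,\sigma(m)/\sqrt n\}$. Let $\xi$ consist of independent uniform signs on variables $s-k+1,\dots,s$. Write $L(\xi)=L_0+a(\xi)/\sqrt n$, where $L_0\succeq0$ is the fixed block of $L(\xi)$ on the first $s-k$ variables. The entries of $a(\xi)$ lie in

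$$\mathcal A=\{0,\ \pm\sqrt n\,\ell\alpha\beta,\ \pm\sqrt n\,\ell\beta^2\}.$$

For small $c$ they are bounded by $\sqrt{2n}\,\tau/s\le a_0$, and $\|a(\xi)\|\le\sqrt n/4$. Given $\xi$, draw $\Theta_{ij}\sim\pi_{a_{ij}(\xi)}$ as in Lemma 6, and independent $z_1,\dots,z_s$ uniform on $[1,2]$. Put

$$\Sigma=L_0+\mathrm{diag}(z)+\frac{\Theta}{\sqrt n},\qquad\Sigma_e=\Sigma-L(\xi)=\mathrm{diag}(z)+\frac{\Theta-a(\xi)}{\sqrt n}.$$

By Lemma 6 this model lies in $\mathcal P(\ell)$ except with probability $2m^{-10}$.

We test one row at a time, as do Cai and Zhou [2012]. Fix a variable $i$ carrying a random sign $\xi_i$. Condition on the other signs and on the matrix $\Gamma$ obtained by deleting row and column $i$ of $\Sigma$. These are independent of $\xi_i$, and $\Gamma\succeq I/2$ except with probability $m^{-10}$. Assume this inequality.

Let $\theta\in\mathbb R^{s-1}$ be the off-diagonal part of $\Theta_{\cdot i}$. Let $X_{-i}$ hold the other $s-1$ data columns, and put $W=X_{-i}\Gamma^{-1}$ and $q=\theta'\Gamma^{-1}\theta/n$. When $z_i>q$, the rows of $X_{-i}$ are $\mathcal N(0,\Gamma)$ and

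$$X_{\cdot i}=W\theta/\sqrt n+\sqrt{z_i-q}\;g,\qquad g\sim\mathcal N(0,I_n).$$

Because $z_i$ is uniform and independent of $\theta$, replacing $z_i-q$ by $z_i$ changes the law of the data, in total variation, by at most

$$\mathbb Eq\le2s\varepsilon M^2/n\le6\log^2m/m.$$

Make this replacement. The rows of $W$ are $\mathcal N(0,\Gamma^{-1})$ and $s\le n$, so $\|W\|^2\le18n$ except with probability $e^{-n/2}$. On that event $X_{\cdot i}$ has the same conditional law as

$$WY/\sqrt n+\big(z_iI-WW'/(25n)\big)^{1/2}g,\qquad Y\sim\mathcal N(\theta,I/25).$$

The data now depend on $\xi_i$ only through $Y$.

Given $\xi_i$, the coordinates of $Y$ are independent, with laws $P_a=\pi_a*\mathcal N(0,1/25)$. Since $P_0\ge\frac12\mathcal N(0,1/25)$, Lemma 5 gives

$$\chi^2(P_a\|P_0)\le2\iint e^{25y\tilde y}\,d(\pi_a-\pi_0)(y)\,d(\pi_a-\pi_0)(\tilde y)\le2\varepsilon^2\sum_{j>K}\frac{(25M^2)^j}{j!}\le2\varepsilon^2e^{-K}.$$

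The last step uses $j!\ge(K/e)^j$ and $25e/196<e^{-1}$. For either value of $\xi_i$, the Kullback–Leibler divergence of the law of $Y$ from $P_0^{\otimes(s-1)}$ is thus at most $2s\varepsilon^2e^{-K}\le1/32$. By Pinsker's inequality, the two laws of $Y$ are within $1/4$ in total variation. Allowing for the small errors above, every estimator of $\xi_i$ errs with probability at least $0.35$.

Let $\hat\xi$ minimize $\|\widehat L-L(\cdot)\|$ over the sign vectors. It has at least $0.35k$ wrong signs on average, and hence at least $k/20$ with probability at least $0.3$. On that event, (9) gives

$$\|\widehat L-L(\xi)\|\ge\tfrac12\|L(\hat\xi)-L(\xi)\|\ge c\tau .$$

Discarding the draws outside $\mathcal P(\ell)$ leaves probability at least $1/4$. □

### A.6 Proof of Theorem 4

*Proof. First term.* We follow the second moment argument of Berthet and Rigollet [2013] and Cai et al. [2015]. Let $\ell\le c\min\{1,\sqrt{d/n}\}$ and $\Sigma_e=I$. Draw $\mathrm u$ uniformly from the vectors with $s$ entries $\pm s^{-1/2}$ and zeros elsewhere. For an independent copy $\tilde{\mathrm u}$, put $G=s\,\mathrm u'\tilde{\mathrm u}$. The divergence of the mixture from $\mathcal N(0,I)^{\otimes n}$ satisfies

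$$1+\chi^2=\mathbb E(1-\ell^2G^2/s^2)^{-n/2}\le\mathbb E\exp(c^2\lambda G^2/s),\qquad\lambda=\log(ep/s).$$

The variable $G$ is a sum of a hypergeometric number of independent signs. Comparison with sampling with replacement gives, for $0\le y\le\lambda$,

$$\log\mathbb Ee^{yG}\le\frac{s^2}p(\cosh y-1)\le\frac{s^2}p\cdot\frac{y^2e^\lambda}{2\lambda^2}\le\frac{2sy^2}\lambda .$$

Taking $y=\lambda g/(4s)$ yields $\mathbb P(|G|\ge g)\le2e^{-\lambda g^2/(8s)}$ for $0\le g\le s$. Since $|G|\le s$, it follows that $\chi^2\le1$ for small $c$. The total variation distance is then at most $1/2$.

*Second term.* Assume (8) and $\ell\le c\,\sigma(m)/\sqrt n$. For small $c$ we have $\ell\le1/4$ and $a:=\sqrt n\,\ell/s\le a_0$. Apply Lemma 5 with $\mathcal A=\{0,a\}$, and put $\Sigma=I+\Theta/\sqrt n$.

Under the null prior, the off-diagonal entries of $\Theta$ have law $\pi_0$, and $\Sigma_s=0$. Under the alternative they have law $\pi_a$, and $\Sigma_s=\ell\,\mathbf 1_s\mathbf 1_s'/s$. By Lemma 6, each prior lies in its class except with probability $2m^{-10}$.

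Pass from one prior to the other by changing the law of one pair $(i,j)$ at a time. At a given step, condition on the other entries. Then $\Sigma=\Gamma+wH$, where $w=\Theta_{ij}$ and $H=(e_ie_j'+e_je_i')/\sqrt n$. By Lemma 6, $\Gamma\succeq I/2$ except with probability $m^{-10}$. In that case $\Gamma^{-1/2}H\Gamma^{-1/2}$ has two nonzero eigenvalues $\lambda_1,\lambda_2$, each at most $2/\sqrt n$ in size. The likelihood ratio of $\Gamma+wH$ to $\Gamma$ is

$$R_w=\prod_{b=1}^n\prod_{l=1}^2(1+w\lambda_l)^{-1/2}\exp\Big(\frac{w\lambda_l\,g_{bl}^2}{2(1+w\lambda_l)}\Big),$$

where the $g_{bl}$ are independent standard normal under $\Gamma$.

This expression is holomorphic in complex $w$ for $|w|^2<n/8$. On that disc, a Gaussian integral gives

$$\mathbb E_\Gamma|R_w|^2=\prod_{l=1}^2(1-|w|^2\lambda_l^2)^{-n/2}\le e^{8|w|^2}.$$

By the theorems of Fubini and Morera, the rejection probability $F(w)=\mathbb E_\Gamma[\phi R_w]$ is holomorphic there, and $|F(w)|\le e^{4|w|^2}$.

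By (8), the circle $|w|=4M$ lies in the disc, and on it $|F|\le e^{K/3}$. Cauchy's estimates show that, on $[-M,M]$, $F$ differs from its Taylor polynomial of degree $K$ by at most

$$e^{K/3}\sum_{j>K}4^{-j}\le e^{-K}/3 .$$

That polynomial has the same integral under $\pi_0$ and $\pi_a$. Each step therefore changes the rejection probability by at most $e^{-K}+m^{-10}$.

There are fewer than $s^2\le m^4$ steps, and $e^{-K}\le s^{-3}$. The sum of the two worst-case errors is thus at least $1-s^{-1}-m^{-6}-4m^{-10}\ge1/2$. □
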